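# An approximation scheme for the parametric knapsack problem with near-linear dependence on the number of items

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parametric 0–1 knapsack problem, each of $n$ items has a profit that is an affine function of one real parameter, and a packing is sought for every parameter value. We give a deterministic fully polynomial time approximation scheme (FPTAS) that allows slopes and intercepts of any sign and covers the whole real line. It performs $\tilde O(\min\{n/\epsilon^{11/6},(n/\epsilon)^{3/2}\})$ arithmetic operations and returns $\tilde O(n/\sqrt\epsilon)$ packings. The best previous scheme for this setting solves $O(n^2/\epsilon)$ ordinary knapsack instances, which leads to a bound that is cubic in $n$.

We also show that, for every $\rho>0$, all sufficiently small $\epsilon$, and all $n\ge\epsilon^{-\rho}$, some instances with large coefficients require $n/\epsilon^{1/2-\rho}$ packings.

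*Keywords:* Parametric optimization, Knapsack problem, Approximation algorithms

## 1. Introduction

An instance of the parametric 0–1 knapsack problem consists of a capacity $B\in\mathbb N$ and $n$ items. Item $i$ has a weight $w_i\in\mathbb N_{>0}$ and a profit $p_i(\lambda)=a_i+\lambda b_i$, where $a_i,b_i\in\mathbb Z$ may have any sign. We write $w(S)$ and $p(S,\lambda)$ for the total weight and profit of an item set $S$, and call $S$ a *packing* if $w(S)\le B$. We may assume that $w_i\le B$ for all $i$. The *optimal value function* is

$$\mathrm{OPT}(\lambda)=\max\{p(S,\lambda): w(S)\le B\},\qquad\lambda\in\mathbb R .$$

This function is convex and piecewise linear, and it can have exponentially many pieces [2]. One therefore asks for a *$(1-\epsilon)$-approximation*. This is a subdivision of $\mathbb R$ into intervals, together with a packing $S$ for each interval such that $p(S,\lambda)\ge(1-\epsilon)\mathrm{OPT}(\lambda)$ throughout the interval.

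Running times count arithmetic operations and comparisons on rational numbers. The notation $\tilde O$ hides factors polylogarithmic in $n/\epsilon$. It hides no dependence on the size of the coefficients.

### 1.1. Previous work

Giudici, Halffmann, Ruzika, and Thielen [1] gave the first approximation scheme for the problem, a PTAS with worst-case running time $O(\epsilon^{-2}n^{1/\epsilon+2})$. They also gave an FPTAS for nonnegative coefficients and $\lambda>0$.

Holzhauser and Krumke [3] obtained an FPTAS for the general case. It returns $O(n^2/\epsilon)$ packings and calls a non-parametric FPTAS once for each of them. To our knowledge, this is the best published bound (see also the survey [4]). With the $\tilde O(n+1/\epsilon^2)$ schemes of [5,6], it takes $\tilde O(n^3/\epsilon+n^2/\epsilon^3)$ time. The exponent 2 in the non-parametric bound can now be replaced by the exponent of $(\min,+)$-convolution [7]. However, even a non-parametric scheme running in $O(n+1/\epsilon)$ time would only give $O(n^3/\epsilon+n^2/\epsilon^2)$ in this way.

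General methods for parametric approximation appear in [8–10]. Their running times depend on the encoding length of the coefficients. They also require nonnegative objective values for all feasible solutions, which need not hold here.

For fixed profits, Chan [11] approximates the optimum for all capacities at once, in $\tilde O(n^{3/2}/\epsilon)$ randomized time or in $\tilde O(n/\epsilon^{4/3}+1/\epsilon^2)$ time. Jin [12] extended his technique.

### 1.2. Our contribution

Our main result (Corollary 5) is a deterministic, strongly polynomial FPTAS for arbitrary signs and all $\lambda\in\mathbb R$ with running time

$$\tilde O\left(\min\left\{\frac{n}{\epsilon^{11/6}},\ \frac{n^{3/2}}{\epsilon^{3/2}}\right\}\right).$$

This improves the bound of [3] in both $n$ and $1/\epsilon$, and the dependence on $n$ is optimal up to logarithmic factors. The scheme returns $\tilde O(n/\sqrt\epsilon)$ intervals and lists the items of each packing explicitly.

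The result follows from a reduction (Theorem 3). A bound $\tilde O(n^\mu/\epsilon^\nu)$ with $\mu,\nu\ge1$ for approximating the non-parametric problem at all capacities carries over to the parametric problem, at the cost of a factor $\tilde O(1/\sqrt\epsilon)$. The new ingredient is a subdivision of the parameter range in which the profit of each item has to be tracked on only $O(\log(n/\epsilon))$ pieces. Everywhere else, the item can be ignored or, after rescaling, treated as having constant profit.

In Section 4, we show that the number of packings is nearly optimal among bounds in terms of $n$ and $\epsilon$. We also show that listing the packings can take $\Omega(n/\epsilon)$ time when $n\ge1/\epsilon$. We do not close the gap between $n/\epsilon$ and $n/\epsilon^{11/6}$.

## 2. Obtaining a parametric FPTAS

Our scheme uses two standard tools. The first is a bisection in the style of the sandwich algorithm for convex functions, whose $1/\sqrt\epsilon$ convergence was analyzed by Rote [13]. We need a version for relative errors and an inexact oracle.

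Consider an instance with parameter $\tau\in[0,1]$, profits $q_i(\tau)$, and an optimal value function $f$ with $1\le f\le F$. Suppose that $\mathrm{Query}(\tau)$ returns a packing that is $(1-\eta)$-approximate at $\tau$, where $\eta\le1/16$.

**Algorithm 1.** $\mathrm{Cover}(l,r)$.

1. Set $S:=\mathrm{Query}(l)$ and $S':=\mathrm{Query}(r)$.
2. **If** $q(S,r)\ge(1-6\eta)\,q(S',r)$, **then** output $S$ for the interval $[l,r]$.
3. **Otherwise**, call $\mathrm{Cover}(l,\frac{l+r}2)$ and $\mathrm{Cover}(\frac{l+r}2,r)$.

**Proposition 2.** *For $0<v\le1/2$, the call $\mathrm{Cover}(v/2,v)$ makes $O(\eta^{-1/2}\log^2(F/\eta))$ queries. Each packing it outputs is $(1-7\eta)$-approximate on its interval.*

**Proof.** An output packing is $(1-7\eta)$-approximate at both ends of its interval. Its profit is affine and $f$ is convex, so the same holds in between.

The intervals at recursion depth $j$ have the form $[kh,(k+1)h]$ with $h=v/2^{j+1}$ and $2^j\le k<2^{j+1}$. Let $y_k=f(kh)$ and $e_k=y_{k+1}-y_k$. By convexity, $e_k$ is nondecreasing. For $S=\mathrm{Query}(kh)$, we have

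$$q(S,(k+1)h)=2q(S,kh)-q(S,(k-1)h)\ge2(1-\eta)y_k-y_{k-1}.$$

If the interval is split, the left-hand side is less than $(1-6\eta)y_{k+1}$. This gives $e_k-e_{k-1}>6\eta y_{k+1}-2\eta y_k$, and hence

$$y_{k+1}<y_k/2\qquad\text{or}\qquad e_k-e_{k-1}>\eta y_k. \tag{1}$$

We first bound the depth. Since $f$ is convex on $[0,1]$ with values in $[1,F]$, its slopes on $[v/4,v]$ have absolute value at most $4F/v$. For $j\ge1$, this implies $|e_{k-1}|,|e_k|\le2F/2^j$. Both alternatives in (1) are therefore impossible once $2^j\ge4F/\eta$.

Now fix a depth. The first alternative in (1) occurs only in the decreasing part of the sequence $(y_k)$, so it occurs at most $\log_2F$ times. For the second, let $k_1<\dots<k_t$ be indices that satisfy it and have $e_k\ge0$ and $y_k\in[Y,2Y)$. Then $e_{k_s}\ge(s-1)\eta Y$, so

$$Y>y_{k_t}-y_{k_1}\ge\sum_{s=1}^{t-1}e_{k_s}\ge\eta Y\,\frac{(t-1)(t-2)}2 .$$

Thus $t=O(\eta^{-1/2})$. Indices with $e_k<0$ also have $e_{k-1}<0$, and the same argument counts them after reversing the sequence. Summing over $Y=1,2,4,\dots$ up to $F$ and over all depths proves the claim. □

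The second tool is an approximate Pareto curve for weight and profit. Let $A$ be a set of items with fixed positive profits $\pi_i$. A *$\gamma$-curve* for $A$ is a family of subsets of $A$ that contains, for every $S\subseteq A$, a set $S'$ with

$$w(S')\le w(S)\qquad\text{and}\qquad\pi(S')\ge(1-\gamma)\pi(S).$$

Every nonempty set is stored as a single item or as a pair of pointers to two disjoint nonempty sets. Its total weight, profit, slope, and intercept are stored with it. A disjoint union then takes constant time, and listing a set takes time linear in its size.

We use two operations on curves. The *sum* of $\gamma$-curves for two disjoint item sets consists of all pairwise unions, and it is again a $\gamma$-curve. To *trim* a curve with accuracy $\gamma'$, scan it by increasing weight, starting with $\emptyset$, and keep a set only if its profit exceeds $1+\gamma'$ times that of the last set kept. This turns a $\gamma$-curve into a $(\gamma+\gamma')$-curve that is sorted by both weight and profit. In all our uses, the ratio of any two item profits is polynomial in $n/\epsilon$, so the trimmed curve has $\tilde O(1/\gamma')$ members.

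For the rest of this section, we assume the following for constants $\mu,\nu\ge1$. Section 3 provides such algorithms.

> **(A)** For $r$ items with profits in $[1,\Gamma]$, a $\gamma$-curve in the above representation can be computed in time $r^\mu\gamma^{-\nu}\log^{O(1)}(2r\Gamma/\gamma)$.

Let $\epsilon\le1/64$ be a power of $1/2$, and set $\kappa=n/\epsilon$. We construct a $(1-30\epsilon)$-approximation in five steps, which suffices after rescaling $\epsilon$. We repeatedly use that multiplying all profits by the same positive function of the parameter preserves approximation ratios.

**I. Removing unbounded intervals and zeros.** For $\lambda\ge0$, the substitution $t=\lambda/(1+\lambda)$ gives $(1-t)p_i(\lambda)=(1-t)a_i+tb_i$. The case $\lambda\le0$ is symmetric. It thus suffices to treat the parameter range $[0,1]$, for which we keep the notation $p_i(\lambda)$.

We compute the upper envelope $\varphi=\max\{0,p_1,\dots,p_n\}$ in $O(n\log n)$ time [14]. Since single items are packings, $\varphi\le\mathrm{OPT}$.

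If $\varphi$ has zeros in $[0,1]$, they form an interval $[z,z']$ on which the empty packing is optimal. Suppose that $z'<1$. Let $z''$ be the smallest root in $(z',1)$ of a nonconstant $p_i$, or $1$ if there is none. A profit that is positive somewhere in $(z',z'']$ must have its root at $z'$, so it is a positive multiple of $\lambda-z'$.

The interval $[z',z'']$ therefore amounts to one non-parametric instance. We discard its items with profit below $1/\kappa$ times the largest profit, and take the best packing in an $\epsilon$-curve for the others. This packing is $(1-2\epsilon)$-approximate. The left side of $[z,z']$ is treated in the same way. At most two compact intervals remain, and $\varphi>0$ on each of them.

**II. Forming blocks.** Let $\Lambda$ be a remaining interval, and define

$$R_i=\{\lambda\in\Lambda:p_i(\lambda)\ge\varphi(\lambda)/\kappa\}.$$

Since $p_i-\varphi/\kappa$ is concave, $R_i$ is empty or a closed interval. Binary search on $\varphi$ finds it in $O(\log n)$ time. The sets $R_i$ cover $\Lambda$.

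Let $u_0$ be the left end of $\Lambda$. Given $u_{j-1}$, choose an interval $R_{i_j}\ni u_{j-1}$ whose right end $u_j$ is as large as possible. Since the $R_i$ form a finite closed cover, $u_j>u_{j-1}$ until the right end of $\Lambda$ is reached. We call $I_j=[u_{j-1},u_j]$ a *block* and assign to it the items $A_j=\{i:R_i\cap I_j\ne\emptyset\}$.

Each item is assigned to at most three blocks. Indeed, let $I_j$ be the first block that $R_i$ meets. If $R_i$ extends beyond $u_j$, then it contains $u_j$, so it ends no later than $u_{j+1}$. Hence

$$\sum_j|A_j|\le3n, \tag{2}$$

and a sweep finds all blocks and their items in $O(n\log n)$ time. On $I_j$, ignoring the items outside $A_j$ loses at most $n\varphi/\kappa\le\epsilon\,\mathrm{OPT}$.

Now fix a block $I_j=[u,u']$, and let $m=|A_j|$ and $g=p_{i_j}$. On this block, $g>0$ and $p_i\le\kappa g$ for all $i$. The map

$$\lambda(\tau)=\frac{(1-\tau)u/g(u)+\tau u'/g(u')}{(1-\tau)/g(u)+\tau/g(u')}$$

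is an increasing bijection from $[0,1]$ to the block, and

$$q_i(\tau):=\frac{p_i(\lambda(\tau))}{g(\lambda(\tau))}=(1-\tau)\frac{p_i(u)}{g(u)}+\tau\frac{p_i(u')}{g(u')}=:\alpha_i+\tau\beta_i .$$

We have obtained an instance with $m$ items and affine profits $q_i\le\kappa$ on $[0,1]$, one of which is identically $1$. Its optimal value function satisfies $1\le f\le F:=n\kappa$. Steps III and IV treat $\tau\in[0,1/2]$. The other half is handled by substituting $1-\tau$ for $\tau$.

**III. Answering queries.** Let $d_i=\kappa/\max\{\kappa,-\beta_i\}\in(0,1]$. At $\tau\in[0,1/2]$, we call item $i$

- *frozen* if $\tau\le d_i/\kappa^2$,
- *active* if $d_i/\kappa^2<\tau<d_i$,
- *dead* if $\tau\ge d_i$.

A dead item has $d_i<1$, so $\beta_i=-\kappa/d_i$ and $q_i(\tau)\le\alpha_i-\kappa\le0$. A frozen item satisfies

$$\alpha_i-1/\kappa\ \le\ q_i(\tau)\ \le\ \max\{\alpha_i,0\}+1/\kappa. \tag{3}$$

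The first inequality follows from $\beta_i\ge-\kappa/d_i$. The second follows from $q_i(\tau)=(1-\tau)\alpha_i+\tau q_i(1)$, together with $q_i(1)\le\kappa$ and $\tau\le\kappa^{-2}$.

Number the items by nonincreasing $d_i$. At every $\tau$, the frozen items form a prefix of this order and the active items come next. For $k=0,\dots,m$, we precompute a trimmed $\epsilon$-curve $\mathcal L_k$ for the items $i\le k$ with $\alpha_i\ge1/\kappa$, using the profits $\alpha_i$. We use the binary decomposition of prefixes known from Fenwick trees [15]. A related tree of approximate profit functions is used for dynamic knapsack in [16].

Let $\gamma=\epsilon/(3\lfloor\log_2m\rfloor+3)$ and $\mathcal L_0=\{\emptyset\}$. For $k\ge1$, let $r$ be the largest power of two dividing $k$. We add the eligible items among $k-r+1,\dots,k$ to $\mathcal L_{k-r}$ as follows.

- If $r\le\gamma^{-1/2}$, we form the sum with $\{\emptyset,\{i\}\}$ for one new item at a time, trimming with accuracy $\gamma/r$ after each. This takes $\tilde O(r^2/\gamma)$ time.
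- Otherwise, we compute a $\gamma$-curve for the new items by (A), trim it with accuracy $\gamma$, and form its sum with $\mathcal L_{k-r}$. This takes $\tilde O(r^\mu/\gamma^\nu+1/\gamma^2)$ time.

A final trim with accuracy $\gamma$ gives $\mathcal L_k$. In both cases, the error grows by at most $3\gamma$ and the time is $\tilde O(r^\mu/\gamma^\nu+r/\gamma^{3/2})$. Each $\mathcal L_k$ arises from $\mathcal L_0$ by at most $\lfloor\log_2m\rfloor+1$ extensions, so it is an $\epsilon$-curve. The values of $r$ sum to $O(m\log 2m)$, so the precomputation takes time

$$\tilde O(m^\mu/\epsilon^\nu+m/\epsilon^{3/2}). \tag{4}$$

We now define $\mathrm{Query}(\tau)$. Give frozen items the profit $\pi_i=\alpha_i$ and active items the profit $\pi_i=q_i(\tau)$. Ignore the dead items and all items with $\pi_i<1/\kappa$. Look up the curve $\mathcal L_k$ of the frozen items, and compute a trimmed $\epsilon$-curve of size $\tilde O(1/\epsilon)$ for the active items. Return the packing of largest $\pi$-profit in the sum of these two curves. Both curves are sorted, so one simultaneous scan finds this packing without forming the sum. With $r$ active items, a query takes time

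$$\tilde O(r^\mu/\epsilon^\nu+1/\epsilon). \tag{5}$$

By (3), every ignored item has $q_i(\tau)\le2/\kappa$, and every other item has $|q_i(\tau)-\pi_i|\le1/\kappa$. Since $m/\kappa\le\epsilon$ and $f\ge1$, the returned packing $S$ satisfies

$$q(S,\tau)\ge(1-\epsilon)(f(\tau)-2\epsilon)-\epsilon\ge(1-4\epsilon)f(\tau).$$

Proposition 2 therefore applies with $\eta=4\epsilon$.

**IV. Covering the block.** Starting with $v=1/2$, we repeat the following while $v>0$. Let $r_v$ be the number of items with $v/2<d_i<\kappa^2v$, which binary search determines. These are exactly the items that are active somewhere in $[v/2,v]$.

- If $r_v>0$, we call $\mathrm{Cover}(v/2,v)$ and replace $v$ by $v/2$.
- If $r_v=0$, let $v'$ be the largest $d_i\le v/2$, or $0$ if there is none. Each item is frozen throughout $[v',v]$ or dead throughout $[v',v]$, so all queries in this interval have the same answer. We output $\mathrm{Query}(v)$ for $[v',v]$ and replace $v$ by $v'$.

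Each round at least halves $v$, and item $i$ is counted in $r_v$ only if $d_i/\kappa^2<v<2d_i$. Therefore

$$\sum_v r_v=O(m\log\kappa).$$

A round with $r_v=0$ is either the last one or is followed by a round with $r_v>0$. Thus there are $O(m\log\kappa)$ rounds. By Proposition 2, we obtain $\tilde O(m/\sqrt\epsilon)$ packings, each $(1-28\epsilon)$-approximate on its interval. By (5) and $\mu,\nu\ge1$, the time is

$$\sum_v\tilde O\left(\epsilon^{-1/2}\left(r_v^\mu/\epsilon^\nu+1/\epsilon\right)\right)=\tilde O(m^\mu/\epsilon^{\nu+1/2}). \tag{6}$$

**V. Writing the output.** Listing all these packings could take time quadratic in $m$, so we first thin them out. We compute the upper envelope $\psi$ of their profit functions on $[0,1]$, using the packings from both halves. It satisfies $1/2\le(1-28\epsilon)f\le\psi\le F$.

Scan the segments of $\psi$ with nonnegative slope from left to right. Keep the first one. Keep a later one only if its value at its right end exceeds $1+\epsilon$ times the corresponding value of the last segment kept. On a skipped segment, use the last packing kept. The profit of that packing is nondecreasing, so it is at least $\psi/(1+\epsilon)$ there. Segments with negative slope are treated symmetrically.

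Only $O(\epsilon^{-1}\log F)$ packings remain, and listing their items takes $\tilde O(m/\epsilon)$ time. Finally, we map the interval ends back to the original parameter.

The overall ratio is at least $(1-\epsilon)(1-28\epsilon)/(1+\epsilon)\ge1-30\epsilon$. The bound (6) dominates (4) and the cost of Step V. Summing over the blocks with (2) yields the following theorem.

**Theorem 3.** *Suppose that (A) holds with constants $\mu,\nu\ge1$. Then, for every instance of the parametric 0–1 knapsack problem and every $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximation on $\mathbb R$ with $\tilde O(n/\sqrt\epsilon)$ intervals can be computed in $\tilde O(n^\mu/\epsilon^{\nu+1/2})$ time. This includes listing the items of all packings.*

We remark that Steps II–V can be skipped if a dependence on $U=\max_i\{1,|a_i|,|b_i|\}$ is acceptable. On an interval left by Step I, the minimum of $\varphi$ is attained at a rational point with denominator at most $4U$, so $1/(4U)\le\mathrm{OPT}\le nU$. Map this interval affinely to $[0,1]$ and multiply the profits by $4U$. Then $1\le f\le4nU^2$, and every packing has slope at most $8nU^2$ in absolute value. Call $\mathrm{Cover}(v/2,v)$ for $v=1/2,1/4,\dots$ until $v\le\epsilon/(8nU^2)$, use one query for $[0,v]$, and treat the other half symmetrically. This requires $O(\epsilon^{-1/2}\log^3(nU/\epsilon))$ calls to any non-parametric FPTAS.

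## 3. Computing approximate Pareto curves

It remains to establish (A). The exponents below and the idea of grouping profits by approximate common divisors are due to Chan [11]. The deterministic greedy choice of the divisors follows Jin [12, Lemma 13]. We include a proof because we need deterministic bounds with no additive term $1/\gamma^2$. In this proposition and its proof, $\tilde O$ hides powers of $\log(2r\Gamma/\gamma)$.

**Proposition 4.** *For $r$ items with profits in $[1,\Gamma]$, a $\gamma$-curve can be computed deterministically in $\tilde O(r^{3/2}/\gamma)$ time, and also in $\tilde O(r/\gamma^{4/3})$ time.*

**Proof.** For each $Y=1,2,4,\dots$ up to $r\Gamma$, we construct a family that approximates all sets with profit in $[Y,2Y)$. These families and $\emptyset$ together form the curve. Fix $Y$, scale the profits so that $Y=1$, and discard the items with $\pi_i\ge2$.

Call an item *small* if $\pi_i\le\gamma$, and *large* otherwise. Let $\mathcal F_0$ consist of the prefixes of the small items in order of nonincreasing $\pi_i/w_i$. For any set $T$ of small items, the longest prefix of weight at most $w(T)$ has profit at least $\pi(T)-\gamma$.

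Let $s=\lceil\sqrt r\rceil+1$ and $\theta_0=s/\gamma$. Say that $\theta\in[\theta_0,2\theta_0]$ *suits* a large item $i$ if $\theta\pi_i-\lfloor\theta\pi_i\rfloor\le1/s$. The product $\theta\pi_i$ ranges over an interval of length at least $1$. Hence the values suiting $i$ make up at least a $1/(2s)$ fraction of $[\theta_0,2\theta_0]$. By averaging, for any set of large items there is a value that suits at least a $1/(2s)$ fraction of them.

We repeatedly choose a value that suits the most remaining large items and remove these items. This gives nonempty groups $G_1,\dots,G_t$ with values $\theta_1,\dots,\theta_t$, where $t\le2s\ln r+1$. The values suiting one item form $O(\theta_0)$ disjoint closed intervals. A segment tree that supports deleting an interval, finding a point of maximum depth, and reporting the intervals containing a point carries out the process in $\tilde O(r\theta_0)$ time.

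We obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by dynamic programming. A set $S\in\mathcal F_{j-1}$ starts with the key $\lfloor\theta_j\pi(S)\rfloor$. Adding an item $i\in G_j$ increases the key by $\lfloor\theta_j\pi_i\rfloor$, and all keys are capped at $\lceil2\theta_j\rceil$. We process the items of $G_j$ one at a time and retain a lightest set for each key. Over all groups, this takes $\tilde O(r\theta_0)$ time.

A set with key $k$ has profit at least $k/\theta_j$. Thus, for all $S\in\mathcal F_{j-1}$ and $T\subseteq G_j$, the family $\mathcal F_j$ contains a set of weight at most $w(S\cup T)$ and profit at least

$$\min\left\{2,\ \pi(S\cup T)-\frac{1+|T|/s}{\theta_0}\right\}.$$

By induction, every set with profit in $[1,2)$ has a counterpart in $\mathcal F_t$ that is no heavier and whose profit is smaller by at most

$$\gamma+\frac{t+r/s}{\theta_0}=O(\gamma\log2r).$$

Reducing $\gamma$ by a logarithmic factor proves the first bound.

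For $r\le\gamma^{-2/3}$, the first bound implies the second. Otherwise, divide the items into $O(r\gamma^{2/3})$ parts with at most $\lceil\gamma^{-2/3}\rceil$ items each. Compute a trimmed curve for each part, and combine the curves along a balanced binary tree by summing and trimming. Use accuracy $\Theta(\gamma/\log2r)$ throughout. Each leaf and each inner node takes $\tilde O(\gamma^{-2})$ time, for a total of $\tilde O(r/\gamma^{4/3})$. □

We can now apply Theorem 3 with $(\mu,\nu)=(1,4/3)$ or $(\mu,\nu)=(3/2,1)$.

**Corollary 5.** *The parametric 0–1 knapsack problem, with coefficients of arbitrary sign and $\lambda\in\mathbb R$, has a deterministic FPTAS that performs*

$$\tilde O\left(\min\{n/\epsilon^{11/6},\ (n/\epsilon)^{3/2}\}\right)$$

*arithmetic operations. It returns $\tilde O(n/\sqrt\epsilon)$ intervals with explicitly listed packings.*

The scheme is strongly polynomial. Suppose that each input number has at most $L$ bits. The block ends and the numbers $\alpha_i,\beta_i,d_i$ arise from constantly many operations on input numbers and $\kappa$. Each positive $v$ in Step IV is obtained from $1/2$ or some $d_i$ by halving and is at least $\min_i d_i/(2\kappa^2)$. The bisection has depth $O(\log\kappa)$, and the terms of each subset sum share a common denominator. Hence all numbers have $O(L+\log\kappa)$ bits. Floors are taken only of numbers bounded by a polynomial in $\kappa$, so binary search computes them.

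## 4. Lower bounds on the size of the output

The next theorem shows that the exponent $1/2$ in our bound on the number of packings cannot be lowered. It also rules out the running time $\tilde O(n+\mathrm{poly}(1/\epsilon))$ that is available in the non-parametric case. The instances have coefficients with $O(n\log(n/\epsilon))$ bits.

**Theorem 6.** *For every $\rho>0$, all sufficiently small $\epsilon$, and all $n\ge\epsilon^{-\rho}$, there is an instance with at most $n$ items for which every $(1-\epsilon)$-approximation uses at least $n/\epsilon^{1/2-\rho}$ distinct packings.*

**Proof.** We first build a small instance whose optimal value function follows a parabola. We then place copies of it along the real line.

Fix an integer $K\ge3$ with $3/(2K+2)<\rho$. Hidden constants may depend on $K$. Let $D\ge2$ be an integer to be chosen later, and set $N=D^K$. The small instance has the parameter $s\in[0,N]$, and the indices $t,u$ range over $\{0,\dots,K-1\}$.

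*Encoding the parabola.* There are $G=K+K^2$ groups of items. Group $t$ has one item for each digit $x_t\in\{0,\dots,D-1\}$. Group $(t,u)$ has one item for each pair $(y_{tu},z_{tu})$ of such digits. A *selection* consists of one item from every group and encodes the number $x=\sum_tx_tD^t$.

We regard the $2K$ digits $y_{tu},z_{ut}$, for $u=0,\dots,K-1$, as *guesses* of $x_t$. As in Behrend's construction [17], we check them through their sum and their sum of squares. With $c$ running over the guesses of $x_t$, let

$$E_t=\sum_c(c-x_t),\qquad V_t=\sum_c(c^2-x_t^2),\qquad W=\sum_t(4KD)^tE_t,$$

$$P(s)=2sx-\sum_{t,u}D^{t+u}y_{tu}z_{tu}-N\sum_tD^tV_t+16KND^2\,W.$$

If all guesses are correct, then $W=0$ and $P(s)=2sx-x^2$. We claim that every selection satisfies

$$W\le0\quad\Longrightarrow\quad P(s)\le2sx-x^2. \tag{7}$$

We have $x_tx_u-y_{tu}z_{tu}\le D(|y_{tu}-x_t|+|z_{tu}-x_u|)$. Since $|c-x_t|\le(c-x_t)^2$ for integers, it follows that

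$$x^2-\sum_{t,u}D^{t+u}y_{tu}z_{tu}\le N\sum_tD^t\sum_c(c-x_t)^2=N\sum_tD^t(V_t-2x_tE_t).$$

Consequently,

$$P(s)-(2sx-x^2)\le-2N\sum_tD^tx_tE_t+16KND^2\,W. \tag{8}$$

If all $E_t$ vanish, the right-hand side is zero. Otherwise, let $t^*$ be the largest index with $E_{t^*}\ne0$. Since $|E_t|\le2K(D-1)$, we have $|W|\ge(4KD)^{t^*}/2\ge D^{t^*}/2$. The first term on the right of (8) is at most $8KND^{t^*+2}$. For $W\le0$, the second is at most $-8KND^{t^*+2}$. This proves (7).

*Enforcing a selection.* Both $W$ and $P(s)$ are sums of one contribution from each chosen item. Let $H=O(N^2D^2)$ be a positive integer that bounds the absolute values of all these contributions for $s\in[0,N]$.

Number the groups $0,\dots,G-1$. Give each item of group $h$ the label $\ell_h=(G+1)^G+(G+1)^h$, and let $T=\sum_h\ell_h$. A set with label sum $T$ has at most $G$ items. Comparing digits in base $G+1$ shows that it is a selection.

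Let $C=4TH$. An item of group $h$ has weight $C\ell_h$ plus its contribution to $W$, and profit $C\ell_h$ plus its contribution to $P(s)$. The capacity is $CT$. A set with label sum $\ell$ has weight and profit between $(C-H)\ell$ and $(C+H)\ell$. It is therefore infeasible if $\ell>T$, and its profit is at most $CT-1$ if $\ell<T$. A selection is feasible exactly if $W\le0$.

Let $s\in\{0,\dots,N-1\}$. By (7) and $2sx-x^2=s^2-(s-x)^2$, the optimal value at $s$ is $CT+s^2$. Moreover, every packing with profit above $CT+s^2-1$ is a selection with $x=s$. These optimal values are at most $Q:=CT+N^2=O(D^{2K+2})$. We choose $D=\Theta(\epsilon^{-1/(2K+2)})$ such that $\epsilon Q<1/2$.

*Placing copies.* The small instance has $m_0=O(D^2)$ items, and $m_0\le\epsilon^{-\rho}\le n$ for small $\epsilon$. Its profits have the form $\alpha_i+s\beta_i$ with integers $\alpha_i>0$ and $\beta_i\ge0$. Take $k=\lfloor n/m_0\rfloor$ copies, keeping the weights and the single capacity $CT$. Item $i$ of copy $j\in\{1,\dots,k\}$ has the profit

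$$Z^j\bigl(\alpha_i(\lambda-2j+1)+2N\beta_i(\lambda-2j)\bigr).$$

On $[2j,2j+1]$, all items of later copies have nonpositive profit. For a sufficiently large integer $Z$, polynomial in $n/\epsilon$, any set of items from earlier copies has profit at most $Z^j/2$ there. The profits in copy $j$ are those of the small instance at

$$s=\frac{2N(\lambda-2j)}{\lambda-2j+1},$$

multiplied by $Z^j(\lambda-2j+1)\ge Z^j$. This value of $s$ runs through $[0,N]$.

Consider a $(1-\epsilon)$-approximate packing at a point of $[2j,2j+1]$ with $s\in\{0,\dots,N-1\}$. In the units of the small instance, its part in copy $j$ has profit at least $CT+s^2-\epsilon Q-1/2>CT+s^2-1$. This part is therefore a selection with $x=s$. Its label sum is already $T$, so the packing contains no other item. Hence all pairs $(j,s)$ require different packings, and their number is

$$kN=\Omega(nD^{K-2})=\Omega\left(n/\epsilon^{1/2-3/(2K+2)}\right).$$

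By the choice of $K$, this is at least $n/\epsilon^{1/2-\rho}$ for sufficiently small $\epsilon$. □

If the packings are listed item by item, as in Corollary 5, the output can be larger still.

**Proposition 7.** *For $\epsilon\le1/8$ and $n\ge1/\epsilon$, there is an instance with $n$ items for which the distinct packings of every $(1-\epsilon)$-approximation have total cardinality $\Omega(n/\epsilon)$.*

**Proof.** Use unit weights and $B=n$, and let $k=\lfloor1/(8\epsilon)\rfloor$. Take $n-k$ items with constant profit $k$, and $k$ items with profits $(n-k)(2-4^j\lambda)$ for $j=1,\dots,k$.

At $\lambda=4^{-j}$, the first $j$ nonconstant items have profits in $[n-k,2(n-k)]$, and the others have profits at most $-2(n-k)$. The optimal value is at most $3k(n-k)$, so the permitted loss is at most $\frac38(n-k)$. A $(1-\epsilon)$-approximate packing must therefore contain exactly the first $j$ nonconstant items and at least half of the constant items. This gives $k$ distinct packings with total cardinality at least $k(n-k)/2=\Omega(n/\epsilon)$. □
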